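# A Jacobian Formula for Mutual Information in Dropout Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Information plane analysis requires the mutual information (MI) between input and representation to be finite. Adilova, Geiger and Fischer gave a sufficient condition for this in networks where the entire signal passes through a layer of continuous dropout. We determine the MI itself, with dropout placed anywhere. For every architecture definable in an o-minimal structure, the MI equals the expected MI of the linearized network, up to an error bounded independently of the weights and the dropout variance. Input and noise only need a finite joint differential entropy and a logarithmic moment. This gives a necessary and sufficient condition for finiteness. For networks built from standard components, including residual networks and transformers, the condition is the equality of two Jacobian ranks. For smooth activations and generic weights, it is the equality of two minimum cuts in the network graph.

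## 1 Introduction

The information bottleneck view of deep learning describes training through the MI that a hidden representation $Z$ shares with the input $X$ and with the target (Shwartz-Ziv and Tishby, 2017). For deterministic networks with continuous inputs, $I(X;Z)$ is typically infinite (Amjad and Geiger, 2020), so this description needs a source of noise.

Adilova et al. (2023) showed that continuous dropout can be that source. Their main result, Theorem 3.3, concerns $Z=f(X)\circ D(X)$, where $X$ is bounded, $f$ is a Lipschitz network, and $\circ$ is the element-wise product. The noise components are conditionally independent, with bounded differential entropies and second moments. The theorem states that $I(X;Z)<\infty$ if
$$\mathbb E\big[\log|f_i(X)|\ \big|\ f_i(X)\ne0\big]\ \text{ is finite for every } i. \tag{1}$$
They verified (1) for ReLU networks with bounded input density. Adilova et al. (2026) verified it for analytic activations.

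These results give neither a converse nor the size of the MI. They also do not apply when a skip connection bypasses the dropout. Two questions remain: i) How large is the MI in a network with dropout at arbitrary positions? ii) Exactly when is it finite?

Theorem 3.1 answers the first question up to a weight-independent constant, and thereby answers the second. Corollary 3.2 specializes it to one dropout layer. For inputs without a density, Proposition 3.4 gives a sufficient condition that contains Theorem 3.3 of Adilova et al. (2023). Section 4 reduces finiteness in standard networks to a rank condition. One consequence is that a stack of residual blocks can have finite MI although each block alone has infinite MI.

## 2 Mutual Information and Definable Networks

We write $h$ for differential entropy, $\mathrm{KL}$ for relative entropy, $\lambda$ for Lebesgue measure, $\mathcal H^d$ for Hausdorff measure, and $B_R$ for the centered ball of radius $R$. Logarithms are natural. A noisy network is a map
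$$Z=F_\theta(X,U)\in\mathbb R^N$$
with input $X\in\mathbb R^n$, noise $U\in\mathbb R^m$ and parameters $\theta$. We put $W=(X,U)$ and $k=n+m$. With $U$ standard normal, the factor $1+\sigma U_i$ is Gaussian dropout, $\mathbb 1\{U_i<t\}$ is binary dropout, and $e^{\alpha_i(X)U_i}$ is information dropout (Achille and Soatto, 2018). The parameters $\theta$ may include $\sigma$ and $t$.

We call $W$ *regular* if it has a density, $h(W)$ is finite, and
$$\Lambda=\sum_{i=1}^k\mathbb E\log\big(2(1+|W_i|)^2\big)<\infty .$$
No independence or boundedness is assumed.

Fix an o-minimal expansion of the real field. An *architecture* is a family $F_\theta$ such that $(\theta,w)\mapsto F_\theta(w)$ is definable in it. One such structure contains all piecewise polynomial functions, the exponential, the Gaussian distribution function $\Phi$, and all analytic functions restricted to compact boxes (Speissegger, 1999). Definability is preserved under composition, so it holds for the usual convolutional, residual and attention networks (see Kratsios et al., 2026). We use four standard facts. For the first three see van den Dries (1998). For the fourth see Yomdin and Comte (2004) and Loi and Phien (2014).

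- **(D1)** A definable set is a finite union of $C^1$ manifolds and differs from its interior by a null set. A definable map on an open set is $C^1$ on an open subset of full measure, which is definable uniformly in parameters.
- **(D2)** For a definable family of maps on subsets of $\mathbb R$, there is an $M$ with the following property. Up to finitely many points, each domain is a union of at most $M$ disjoint open intervals on which all components are continuous and monotone.
- **(D3)** A point can be selected definably from each member of a definable family of nonempty sets.
- **(D4)** For a definable family of sets $E_t$ of dimension at most $d$, there is a $c$ with $\mathcal H^d(E_t\cap B_R)\le cR^d$ for all $t$ and all $R\ge1$.

We also use the Donsker–Varadhan inequality (Dupuis and Ellis, 1997). For $g\ge0$,
$$\mathbb E_P\log g-\log\mathbb E_Q\, g\le \mathrm{KL}(P\|Q). \tag{2}$$
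The supremum of the left side over $g=e^\varphi$ with $\varphi$ bounded equals the right side. On Euclidean space, smooth compactly supported $\varphi$ suffice.

Several earlier results relate MI to derivatives. Brunel and Nadal (1998) express it through Fisher information asymptotically, as the noise becomes small. Efroimovich (1979) and Górecki et al. (2024) give non-asymptotic upper bounds. Geiger and Kubin (2011) treat piecewise bijective maps by counting preimages. The estimate below is two-sided and non-asymptotic, and it allows $Z$ to have no density.

## 3 Mutual Information in Dropout Networks

### 3.1 Dropout at Arbitrary Positions

Let $J=[J_x,J_u]$ be the Jacobian of $F_\theta$ with respect to input and noise. It exists almost everywhere by (D1). With $J_u^+$ the pseudoinverse and $A=J_u^+J_x$, define
$$\ell_\theta(w)=\begin{cases}\tfrac12\log\det(I+A^\top A)&\text{if }\operatorname{rank}J=\operatorname{rank}J_u,\\ \infty&\text{otherwise.}\end{cases}$$
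The matrix $A$ sends a change of the input to the smallest change of the noise that has the same first-order effect on $Z$. The number $\ell_\theta(w)$ is the MI of the network linearized at $w$, under independent standard normal input and noise.

**Theorem 3.1.** *For every architecture there is a constant $C$ such that, for all $\theta$ and all regular $W$,*
$$\mathbb E\,\ell_\theta(W)+h(X)-\Lambda-C\ \le\ I(X;Z)\ \le\ \mathbb E\,\ell_\theta(W)+h(X)+n\big(\Lambda-h(W)\big)+C .$$
*In particular, $I(X;Z)<\infty$ if and only if $\mathbb E\,\ell_\theta(W)<\infty$.*

The proof is in Appendix A.1. Only $\mathbb E\,\ell_\theta$ depends on $\theta$ in the two bounds. The error therefore stays bounded throughout training, even if the weights diverge or the dropout variance tends to zero.

With binary dropout alone we have $J_u=0$, so the MI is infinite unless $J_x=0$ almost surely. This agrees with Theorems 3.1 and 3.2 of Adilova et al. (2023). The theorem also covers data $X=\gamma(V)$ on a lower-dimensional set, if $\gamma$ is definable and $V,U$ are independent and regular. In that case $I(X;Z)=I(V;Z)$, and we take $V$ as the input.

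The constant has to depend on the architecture. Let $X,U$ be independent and uniform on $(0,1)$, and let $a$ be a positive integer. Then $Z=(aX+U)\bmod1$ has MI zero and $\ell=\frac12\log(1+a^2)$, while $Z=\lfloor aX\rfloor$ has MI $\log a$ and $\ell=0$. Neither family is definable jointly in $a$.

### 3.2 A Single Dropout Layer

For $Z=f(X)\circ D$, let $G(x)$ be the matrix whose $i$-th row is $\nabla\log|f_i(x)|$, or zero if $f_i(x)=0$.

**Corollary 3.2.** *Let $f=f_\theta$ be a definable family.*

*(a) If $(X,D)$ is regular, then $I(X;Z)<\infty$ if and only if $\mathbb E\log(1+\|G(X)\|)<\infty$.*

*(b) Let $X$ be regular and let $D\sim\mathcal N(\mathbf 1,\sigma^2I)$ be independent of $X$. Then, uniformly over all weights and all $\sigma\in(0,1]$,*
$$I(X;Z)=\tfrac12\,\mathbb E\log\det\big(I+\sigma^{-2}G(X)^\top G(X)\big)+O(1).$$

The proof is in Appendix A.2. For Lipschitz $f$, the nonzero rows of $G$ are bounded by a constant times $1/|f_i|$, so (1) implies the condition in (a). The converse is false.

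**Example 3.3.** Let $X$ be uniform on $(0,1)$ and use Gaussian dropout. For $f(x)=e^{-1/x}$, condition (1) fails, but $G=x^{-2}$ and the MI is finite. For $f(x)=\exp(-e^{1/x})$ we have $G=x^{-2}e^{1/x}$. Here the MI is infinite, although $\ell$ is finite everywhere.

### 3.3 Inputs without a Density

For an arbitrary input law, derivatives in $x$ need not be relevant to the MI. A sufficient condition can still be given through $J_u$. Let $\operatorname{pdet}J_u$ be the product of its nonzero singular values, with the empty product equal to one.

**Proposition 3.4.** *Let $X$ be any random vector, $g$ measurable, $F$ definable, and $Z=F(g(X),U)$. Assume the following.*

1. *$U$ has a conditional density given $X$, $h(U|X)$ is finite, and $\mathbb E\log(1+|U|+|Z|)<\infty$.*
2. *$(g(X),U)$ lies almost surely in a finite union of definable sets $E_b$, with $\operatorname{rank}J_u=\dim F(E_b)$ wherever $J_u$ exists on $E_b$.*
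3. *$\mathbb E\log\min(1,\operatorname{pdet}J_u)>-\infty$.*

*Then $I(X;Z)<\infty$.*

The proof is in Appendix A.3. To recover Theorem 3.3 of Adilova et al. (2023), take $g=f$, $U=D(X)$ and $F(y,u)=y\circ u$. Use one set $E_b$ for each support of $y$. Then $\operatorname{pdet}J_u=\prod_{f_i\neq0}|f_i(X)|$, and the third assumption follows from (1).

## 4 Finiteness in Standard Networks

By Example 3.3, equality of ranks does not always make the MI finite. We show that it does for the usual building blocks.

Call a function on $\mathbb R^k$ *tempered* if it belongs to a finitely generated algebra of smooth functions of polynomial growth that is closed under partial derivatives. Call a definable map *standard* if $\mathbb R^k$ splits into finitely many definable sets, on each of which the map agrees with one that has tempered components. By the chain rule, both classes are closed under sums, products and composition.

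Polynomials are tempered. So are the sigmoid $s$, tanh, softplus, SiLU and GELU, because
$$s'=s(1-s),\qquad \mathrm{softplus}'=s,\qquad \Phi''(t)=-t\,\Phi'(t).$$
We call these five the *smooth activations*. Softmax is tempered since $\partial_js_i=s_i(\delta_{ij}-s_j)$. Layer normalization with $\varepsilon>0$ is tempered since $r=(\varepsilon+v)^{-1/2}$ satisfies $\partial_jr=-r^3\partial_jv/2$, where the variance $v$ is a polynomial. ReLU, leaky ReLU, max pooling and thresholds are standard. Hence every network assembled from these parts is standard, with Gaussian or binary dropout at any positions.

Define
$$\Delta=\mathbb E\big[\operatorname{rank}J(W)-\operatorname{rank}J_u(W)\big].$$

**Theorem 4.1.** *Let $F$ be standard, and let $W$ be regular with all moments finite. Then $I(X;Z)<\infty$ if and only if $\Delta=0$. Moreover, for an independent $\Gamma\sim\mathcal N(0,I_N)$,*
$$I(X;Z+\delta\Gamma)=\Delta\log(1/\delta)+O(1)\qquad\text{for }0<\delta\le1 .$$

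The proof is in Appendix A.4. Here the $O(1)$ term may depend on the weights. The second statement describes what is measured when additive noise is used to make the MI finite, as in Goldfeld et al. (2019).

Suppose, for instance, that a transformer block computes $Z=H+D\circ g(H)$ with fresh Gaussian dropout $D$. If all $g_i(H)$ are nonzero almost surely, then $J_u$ has full row rank and the MI is finite. Dropout inside the branch behaves differently. For the rest of this section, $X$ is regular with all moments finite, and the dropout factors are independent $\mathcal N(1,\sigma^2)$ variables, independent of $X$, with $\sigma>0$.

**Corollary 4.2.** *Let $Z^{(0)}=X$ and $Z=Z^{(L)}$, where each block has $d$ hidden neurons:*
$$Z^{(l)}=Z^{(l-1)}+\mathbf B_l\big(D^{(l)}\circ\phi(\mathbf A_lZ^{(l-1)}+b_l)\big).$$

*(a) For a smooth activation $\phi$ and almost all weights and biases, $\Delta=\max(0,n-Ld)$. Thus the MI is finite if and only if $Ld\ge n$.*

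*(b) For ReLU and $L=1$, the MI is finite if and only if the columns of $\mathbf B_1$ at the active neurons span $\mathbb R^n$ almost surely. This fails for all weights if $b_1=0$, $d<2n$, and $X$ has positive density near the origin.*

For $d<n\le Ld$, part (a) gives finite MI for a stack of blocks that each have infinite MI. The data processing inequality applied to one block cannot detect this.

Now consider any finite directed acyclic graph whose sources $\mathcal I$ carry the input coordinates. Every other vertex applies a smooth activation or the identity to an affine function of its parents, with free weights and bias. The non-input vertices in a set $\mathcal D$ then apply dropout, and $Z$ lists the values at a set $\mathcal O$. Let $\kappa(\mathcal S)$ be the least number of vertices, endpoints allowed, that meet every directed path from $\mathcal S$ to $\mathcal O$.

**Corollary 4.3.** *For almost all weights and biases, $\Delta=\kappa(\mathcal I\cup\mathcal D)-\kappa(\mathcal D)$. Thus the MI is finite if and only if these two cuts have the same size.*

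Both corollaries are proved in Appendix A.5. A full dropout layer is a special case: it meets every path from $\mathcal I$ to $\mathcal O$, so each cut for $\mathcal D$ is also a cut for $\mathcal I$.

## 5 Discussion

Up to a bounded error, the MI of a dropout network measures how much the noise must move to imitate a movement of the input. In standard networks it is finite exactly when this imitation is almost surely possible to first order. This can be examined before an information plane is estimated.

We have not estimated the constant $C$, and the error terms grow with the size of the network. Theorem 3.1 therefore describes large changes in MI, but does not certify the compression seen in a particular experiment. Theorem 4.1 does not cover components such as the unrestricted exponential, for which one must check $\mathbb E\,\ell_\theta<\infty$. Whether $\mathbb E\,\ell_\theta$ is an accurate estimator for trained networks remains open.

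## A Appendix

### A.1 Proof of Theorem 3.1

We need two other expressions for $\ell$. For $j\le n$, let $\Pi_j$ be the orthogonal projector onto $\{v\in\ker J: v_1=\dots=v_{j-1}=0\}$, and put $s_j=|\Pi_je_j|\in[0,1]$.

**Lemma A.1.** *With $\inf\emptyset=1/0=\infty$,*
$$e^{\ell}=\inf\big\{\det(I+B^\top B)^{1/2}:\ J_x+J_uB=0\big\}=\prod_{j=1}^n\frac1{s_j}.$$

*Proof.* A solution $B$ exists exactly when the ranks agree. It then has the form $-A+B_0$, with the columns of $B_0$ in $\ker J_u$. The columns of $A$ are orthogonal to $\ker J_u$, so $B^\top B=A^\top A+B_0^\top B_0$. This gives the first equality.

The upper left $n\times n$ block $S$ of $\Pi_1$ is the Gram matrix of $\Pi_1e_1,\dots,\Pi_1e_n$. Inside $\ker J$, the orthogonal complement of the first $j-1$ of these vectors is the range of $\Pi_j$. Gram–Schmidt therefore gives $\det S=\prod_js_j^2$.

If the ranks differ, $\ker J$ does not project onto $\mathbb R^n$, and $\det S=0$. Otherwise $\ker J$ is the orthogonal sum of the range of $\binom{I}{-A}$ and $\{0\}\times\ker J_u$. Hence $S=(I+A^\top A)^{-1}$. ∎

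We first treat architectures on the cube $Q=(0,1)^k$, with $W\in Q$ and $K=\mathrm{KL}(P_W\|\lambda)<\infty$. Put
$$\Psi=\mathrm{KL}(P_{X,Z}\|\lambda\otimes P_Z)=I(X;Z)-h(X).$$
We will show that
$$\mathbb E\,\ell-\log(2c)\ \le\ \Psi\ \le\ \mathbb E\,\ell+nK+n\log(2kM), \tag{3}$$
where $c$ and $M$ depend only on the architecture. Let $\Omega\subset Q$ be the open set on which $F_\theta$ is $C^1$. By (D1), $W\in\Omega$ almost surely. The projectors $\Pi_j$ are semialgebraic functions of $J$, so they are definable jointly in $(\theta,w)$.

**Step 1: the upper bound in (3).** As in Bayesian Cramér–Rao inequalities, we integrate by parts. Here we do so along the fibers of the network.

Fix $j\le n$. Let $y(w)=(w_1,\dots,w_{j-1},F_\theta(w))$ and $Y=y(W)$. By the chain rule, $\Psi$ is the sum over $j$ of the terms $\mathrm{KL}(P_{X_j,Y}\|\lambda\otimes P_Y)$. By Lemma A.1 it suffices to prove
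$$\mathrm{KL}(P_{X_j,Y}\|\lambda\otimes P_Y)\le\mathbb E\log(1/s_j)+K+\log(2kM). \tag{4}$$
We may assume that the right side is finite.

Put $V=\Pi_je_j/s_j$ at points of $\Omega$ with $s_j>0$, and $V=0$ elsewhere. Then $|V|\le1$, $V_j=s_j$, and the derivative of $y$ in direction $V$ vanishes. Apply (D2) to the restrictions of $(V,y)$ to the intersections of $\Omega$ with axis-parallel lines. This gives one $M$ for all $\theta$, all $j$ and all lines.

Let $\varphi(t,y)$ be smooth with compact support, and define
$$q(t,y)=\frac{e^{\varphi(t,y)}}{\int_0^1e^{\varphi(t',y)}\,dt'},\qquad \psi(t,y)=\int_0^tq(t',y)\,dt'-\frac12,\qquad \eta(w)=\psi(w_j,y(w)).$$
On $\Omega$, the function $\eta$ is $C^1$ and satisfies
$$|\eta|\le\tfrac12,\qquad V\cdot\nabla\eta=s_j\,q(w_j,y(w)).$$

Each $\partial_i\eta$ is integrable. Indeed, $\psi$ has bounded derivatives for $t\in[0,1]$, and $\nabla_y\psi=0$ outside some ball $|y|\le R$. On an interval where a component $y_a$ is monotone, $\int|\partial_iy_a|\,\mathbb 1\{|y_a|\le R\}\,dw_i\le2R$. Each line has at most $M$ such intervals.

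On each of these intervals $V_i$ is continuous and monotone, with values in $[-1,1]$. Stieltjes integration by parts, first on compact subintervals, gives
$$\Big|\int V_i\,\partial_i\eta\,dw_i\Big|\le\tfrac12+\tfrac12+\tfrac12\cdot2=2 .$$
Summing over intervals and coordinates and using Fubini's theorem, we obtain
$$\int_Qs_j(w)\,q(w_j,y(w))\,dw\le2kM .$$
Jensen's inequality and then (2) yield
$$\begin{aligned}\mathbb E\,\varphi(X_j,Y)-\log\mathbb E_{\lambda\otimes P_Y}e^\varphi&\le\mathbb E\log q(X_j,Y)\\&=\mathbb E\log(1/s_j)+\mathbb E\log(s_jq)\\&\le\mathbb E\log(1/s_j)+K+\log(2kM).\end{aligned}$$
The supremum over $\varphi$ gives (4).

**Step 2: the lower bound in (3).** We adapt an idea of Kurdyka (1998): select nearly extremal points definably, and bound the size of the set they form.

For $t\ge1$ let $a=\min(e^\ell,t)$ on $\Omega$. This function is definable by Lemma A.1. Set
$$a^*(x,z)=\sup\{a(x,u):\ (x,u)\in\Omega,\ F_\theta(x,u)=z\},$$
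with $\sup\emptyset=0$. Wherever $a^*>0$, use (D3) to choose $u_z(x)$, definably in $(\theta,t,z,x)$, such that
$$(x,u_z(x))\in\Omega,\qquad F_\theta(x,u_z(x))=z,\qquad a(x,u_z(x))\ge a^*(x,z)/2 .$$
The graphs of the maps $u_z$ form a definable family of subsets of $Q$ of dimension at most $n$. By (D4), their $\mathcal H^n$-measures are at most some $c$ independent of $(\theta,t,z)$.

Fix $z$. By (D1), almost every point of the domain of $u_z$ has a neighborhood on which $u_z$ is defined and $C^1$. Differentiating there gives $J_x+J_uB=0$, where $B$ is the Jacobian of $u_z$. By Lemma A.1, $a(x,u_z(x))\le\det(I+B^\top B)^{1/2}$, which is the area element of the graph. Hence
$$\int a^*(x,z)\,dx\le2c\qquad\text{for every }z.$$
Almost surely $a^*(X,Z)\ge a(W)\ge1$. Applying (2) with $g=a^*$ gives
$$\Psi\ge\mathbb E\min(\ell,\log t)-\log(2c).$$
Letting $t\to\infty$ proves the lower bound, including when $\mathbb E\,\ell=\infty$.

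**Step 3: from the cube to $\mathbb R^k$.** The map $\tau(t)=\frac12+\frac{t}{2(1+|t|)}$ is a semialgebraic $C^1$ diffeomorphism from $\mathbb R$ to $(0,1)$, with $\tau'(t)=1/(2(1+|t|)^2)$. Apply it coordinatewise. We get $\tilde W=\tau(W)$ and the architecture $\tilde F_\theta=F_\theta\circ\tau^{-1}$ on $Q$, with the same MI. Split $\Lambda=\Lambda_x+\Lambda_u$ into input and noise coordinates. Then
$$K=\Lambda-h(W),\qquad h(\tilde X)=h(X)-\Lambda_x .$$
In particular $h(X)$ is finite, since $0\le-h(\tilde X)\le K$.

Let $T=\operatorname{diag}(\tau'(w_i))$, with blocks $T_x$ and $T_u$. The solutions $B$ and $\tilde B$ in Lemma A.1 correspond through
$$\binom I{\tilde B}=T\binom IB\,T_x^{-1}.$$
The diagonal entries of $T$ lie in $(0,1]$. The Cauchy–Binet formula therefore gives
$$\ell+\log\det T_u\le\tilde\ell\le\ell-\log\det T_x,$$
and so $\mathbb E\,\ell-\Lambda_u\le\mathbb E\,\tilde\ell\le\mathbb E\,\ell+\Lambda_x$. Substituting into (3) proves the theorem with $C=\max\{\log(2c),\,n\log(2kM)\}$. ∎

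### A.2 Proof of Corollary 3.2

(a) Take $U=D$. Then $J_u=\operatorname{diag}(f)$, and $J_x$ has rows $D_i\nabla f_i$. By (D1), $\nabla f_i=0$ almost everywhere on $\{f_i=0\}$. So the ranks agree almost surely, and $A=\operatorname{diag}(D)\,G$.

By Cauchy–Binet, $\det(I+A^\top A)$ is the sum of the squares of all minors of $A$, including the empty one. Consequently
$$\Big|\ell-\tfrac12\log\det(I+G^\top G)\Big|\le\sum_i\big|\log|D_i|\big| . \tag{5}$$
The positive part of $\log|D_i|$ is integrable because $\Lambda<\infty$. For the negative part, apply (2) with $g=\max(1,|u_i|^{-1/2})$ and the reference density $\prod_j\tau'(w_j)$. The relative entropy of $W$ to this density is $\Lambda-h(W)<\infty$.

Finally, $\frac12\log\det(I+G^\top G)$ lies between $\frac12\log(1+\|G\|^2)$ and $n\log(1+\|G\|)$. Theorem 3.1 gives the claim.

(b) Write $D=\mathbf 1+\sigma U$ and include $\sigma$ in $\theta$. The law of $W$ is then fixed, and (5) holds with $G/\sigma$ in place of $G$. Its right side has bounded expectation for $\sigma\in(0,1]$. Indeed, $\log|1+\sigma U_i|\le|U_i|$, and the densities of $1+\sigma U_i$ are uniformly bounded on $[-\frac12,\frac12]$. Apply Theorem 3.1. ∎

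### A.3 Proof of Proposition 3.4

Let $r_b=\dim F(E_b)$, and let $\rho$ be the probability density proportional to $(1+|u|)^{-m-1}$. The first assumption gives $K=\mathrm{KL}(P_{X,U}\|P_X\otimes\rho)<\infty$. By (D4) and summation over dyadic shells, the measure
$$\sum_b(1+|z|)^{-N-1}\,\mathcal H^{r_b}|_{F(E_b)}$$
is finite. Normalize it to a probability measure $\nu$. Put
$$\omega=\min(1,\operatorname{pdet}J_u)\,(1+|F|)^{-N-1}$$
at points of $\bigcup_bE_b$ where $J_u$ exists, and $\omega=0$ elsewhere. The assumptions give $\mathbb E\log(1/\omega)<\infty$.

Fix $y$. Up to a null set, the slice $\{u:(y,u)\in E_b\}$ is an open definable set on which $F(y,\cdot)$ is $C^1$ of constant rank $r_b$. The fibers in this open set form a definable family of dimension at most $m-r_b$, indexed by $(y,z)$. By (D4), the integrals $\int\rho\,d\mathcal H^{m-r_b}$ over these fibers are uniformly bounded.

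The coarea formula for maps into a rectifiable set (Federer, 1969, 3.2.22) states that, on this slice and for $\chi\ge0$,
$$\int\chi\,\operatorname{pdet}J_u\,du=\int_{F(E_b)}\int_{\{F(y,\cdot)=z\}}\chi\,d\mathcal H^{m-r_b}\,d\mathcal H^{r_b}(z).$$
Summing over $b$, we find a constant $c$ such that, for all $y$ and all $\psi\ge0$,
$$\int\omega(y,u)\,\psi(F(y,u))\,\rho(u)\,du\le c\int\psi\,d\nu .$$
For bounded $\varphi$, apply (2) to the function $\omega(g(x),u)\,e^{\varphi(x,F(g(x),u))}$. This yields
$$\mathbb E\,\varphi(X,Z)-\log\mathbb E_{P_X\otimes\nu}\,e^\varphi\le K+\mathbb E\log(1/\omega)+\log c .$$
Taking the supremum gives $I(X;Z)\le\mathrm{KL}(P_{X,Z}\|P_X\otimes\nu)<\infty$. ∎

### A.4 Proof of Theorem 4.1

Gaussian noise is unbounded, so local integrability of the logarithm of an analytic function is not enough. The next lemma gives global control. The use of an ascending chain of ideals of derivatives is a known device (see Novikov and Yakovenko, 1999).

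**Lemma A.2.** *Let $g\not\equiv0$ be tempered, and let $W$ be regular with all moments finite. Then $g(W)\ne0$ almost surely and $\mathbb E\big|\log|g(W)|\big|<\infty$.*

*Proof.* Below, $c$ denotes constants independent of $R\ge1$ and $\varepsilon>0$. By Hilbert's basis theorem, the algebra containing $g$ is Noetherian. So the ideal generated by all derivatives of $g$ is generated by those of order at most some $d\ge1$.

Let $\zeta=(\partial^\alpha g)_{|\alpha|\le d}$. Each first derivative of a component of $\zeta$ is a combination of its components, with coefficients in the algebra. Hence $|\partial_i\zeta(w)|\le c(1+|w|)^p|\zeta(w)|$ for some $p\ge0$. Grönwall's inequality along segments gives
$$|\zeta(w')-\zeta(w)|\le\big(e^{cR^p|w'-w|}-1\big)\,|\zeta(w)|\qquad(w,w'\in B_{2R}). \tag{6}$$
Take for $w'$ a fixed point with $g(w')\ne0$. It follows that $|\zeta|\ge\exp(-cR^{p+1})$ on $B_R$ for large $R$, and hence for all $R\ge1$ after enlarging $c$.

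A symmetric multilinear form is determined by its values on the diagonal. So at each $w_0\in B_R$ there are a unit vector $v$ and an order $i\le d$ with $|\partial_v^ig(w_0)|\ge|\zeta(w_0)|/c$. By (6),
$$|\partial_v^ig|\ge\beta:=\exp(-cR^{p+1})$$
on a ball of radius $1/(cR^p)\le1$ around $w_0$.

We use the one-dimensional sublevel estimate (Carbery et al., 1999). If $|\varphi^{(i)}|\ge\beta$ on an interval and $i\ge1$, then the set $\{|\varphi|\le\varepsilon\}$ has measure at most $c_i(\varepsilon/\beta)^{1/i}$ in that interval. Applied to lines parallel to $v$, it shows that $\{|g|\le\varepsilon\}$ has measure at most $c(\varepsilon/\beta)^{1/d}$ in the small ball. This conclusion is trivial if $\varepsilon\ge\beta$ or $i=0$.

Polynomially many such balls cover $B_R$, so
$$\lambda\{w\in B_R:|g(w)|\le\varepsilon\}\le\exp(cR^{p+1})\,\varepsilon^{1/d}.$$
Thus $g\ne0$ almost everywhere, and $\chi=\max(1,|g|^{-1/(2d)})$ has integral at most $\exp(cR^{p+1})$ over $B_R$. Hence $\chi$ is integrable under the probability density $\nu\propto\exp(-|w|^{p+2})$.

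The assumptions on $W$ give $\mathrm{KL}(P_W\|\nu)<\infty$. By (2), $\mathbb E\log\chi(W)<\infty$, which controls the negative part of $\log|g(W)|$. Polynomial growth controls the positive part. ∎

*Proof of the theorem.* Almost surely, $W$ lies in the interior of one of the finitely many pieces of $F$. There $J$ agrees with a matrix of tempered functions. Let $r$ be the maximal rank of that matrix on $\mathbb R^k$. If $r\ge1$, choose an $r\times r$ minor $g\not\equiv0$.

By Lemma A.2, the rank is almost surely $r$ on the piece. The product of the nonzero singular values is at least $|g|$, so each lies between $|g|/\|J\|^{r-1}$ and $\|J\|$. Since $\|J\|$ grows polynomially, Lemma A.2 shows that their logarithms are integrable. The same argument applies to $J_u$.

If $\Delta>0$, then $\ell=\infty$ with positive probability. If $\Delta=0$, then $\ell\le n\log(1+\|J_u^+\|\,\|J\|)$ almost surely, and this is integrable. Theorem 3.1 gives the equivalence.

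For the second statement, regard $F(x,u)+\delta\gamma$ as an architecture with parameter $\delta$ and noise $(u,\gamma)$. Its noise Jacobian $[J_u,\delta I]$ has full row rank. Hence $A^\top A=J_x^\top(J_uJ_u^\top+\delta^2I)^{-1}J_x$, and
$$2\ell_\delta=\log\det(JJ^\top+\delta^2I)-\log\det(J_uJ_u^\top+\delta^2I).$$
The zero eigenvalues of $JJ^\top$ and $J_uJ_u^\top$ contribute $2(\operatorname{rank}J-\operatorname{rank}J_u)\log(1/\delta)$. Each nonzero singular value $s$ contributes, up to sign, a term between $\log s^2$ and $\log(1+s^2)$. These bounds are integrable, so $\mathbb E\,\ell_\delta=\Delta\log(1/\delta)+O(1)$. Theorem 3.1 applies uniformly in $\delta$. ∎

### A.5 Proofs of Corollaries 4.2 and 4.3

With smooth activations, every minor of $J$ is analytic jointly in the parameters and $w$. A nonzero analytic function vanishes only on a null set. By Fubini's theorem, for almost all parameters, $J$ and $J_u$ have their maximal possible ranks at almost all $w$. In the smooth cases it therefore suffices to find these maximal ranks and apply Theorem 4.1.

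*Corollary 4.2(a).* The ranks are at most $n$ and $\min(n,Ld)$. Take $\mathbf A_l=0$, and set all biases equal to a number $b$ with $\phi(b)\neq0$. Then $J_x=I$ and $J_u=\sigma\phi(b)[\mathbf B_1,\dots,\mathbf B_L]$. Both bounds are attained for suitable $\mathbf B_l$.

*Corollary 4.2(b).* The range of $J_u$ is the span of the active columns of $\mathbf B_1$. Almost everywhere, the columns of $J_x-I$ lie in this span, so $\operatorname{rank}J=n$. Theorem 4.1 gives the criterion.

If $b_1=0$, the active sets at $x$ and $-x$ are disjoint. For $d<2n$, one of them has fewer than $n$ elements. The criterion thus fails on at least half of every centered ball, and so with positive probability.

*Corollary 4.3.* The rank computation follows the one for structured linear systems (van der Woude, 1991). Let $\mathcal S$ be $\mathcal D$ or $\mathcal I\cup\mathcal D$, and let $J_{\mathcal S}$ be the corresponding Jacobian, $J_u$ or $J$.

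By the chain rule, its $(o,s)$ entry is $c_s$ times the sum, over paths from $s$ to $o$, of the products of the edge derivatives. Here $c_s=1$ at an input. At a dropout vertex, $c_s$ is $\sigma$ times the activation before dropout. Given a cut, split each path at its first vertex in the cut. This factors $J_{\mathcal S}$ through a space with one coordinate for each cut vertex. Hence $\operatorname{rank}J_{\mathcal S}\le\kappa(\mathcal S)$.

By Menger's theorem there are $\kappa(\mathcal S)$ vertex-disjoint paths from $\mathcal S$ to $\mathcal O$. Give their edges weight one and all other edges weight zero. At $w=0$, choose the biases in topological order so that every activation and its derivative are nonzero. The submatrix indexed by the ends and starts of the paths is then diagonal and invertible. So the maximal rank of $J_{\mathcal S}$ is $\kappa(\mathcal S)$. ∎
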